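\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\hO}{\hat{\mathbf{\Omega}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Loss}{\operatorname{Loss}}

\begin{document}
\title{The Large-Sample Cost of Generalized Approximate Cross-Validation in Precision Matrices Estimation}
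\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
Generalized approximate cross-validation (GACV) tunes a penalized precision matrix estimator from a single fit, by replacing an inverse Hessian with a Kronecker product. We study the cost of this shortcut for Gaussian data. The sample size tends to infinity first, followed by the dimension $p$ in the statements about loss ratios. Our main results concern the version that masks the zero entries on both sides of the Kronecker product, also known as Kullback--Leibler cross-validation. On a standard tridiagonal test matrix it selects the complete graph with probability tending to one, for every $p\ge3$ and every penalty, provided the unpenalized fit is a candidate. For the Lasso, its entropy loss relative to the best tuning parameter is at most $(1+o(1))(\kappa^2+\kappa^{-2})/2$, where $\kappa$ is the condition number, and the order $\kappa^2$ is attained whenever $\kappa\le p^{1/3}$. With no bound on $\kappa$, the worst ratio lies between the orders $p/\log p$ and $p$. In these Lasso examples the ratio for exact leave-one-out cross-validation tends to one. Masking one side only restores efficiency for the Lasso when $\log\kappa\le p^{1/3}$. With the SCAD penalty, however, all these versions lose a factor of order at least $p$ at a particular multiple of the identity.\\

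\noindent\textbf{Keywords}: Condition number; Entropy loss; Generalized approximate cross-validation; Graphical Lasso; Lower bound; SCAD penalty.

\section{INTRODUCTION}
A Gaussian graphical model joins two variables by an edge when the corresponding entry of the precision matrix is nonzero. Penalized likelihood estimates the matrix and the graph together. Yuan and Lin (2007) and Friedman et al.\ (2008) used the Lasso penalty for this purpose, and Fan et al.\ (2009) used the adaptive Lasso and the SCAD penalty of Fan and Li (2001).

Each of these estimators has a tuning parameter. When the aim is the graph, Lian (2011) and Gao et al.\ (2012) showed that BIC is consistent in fixed dimension with the SCAD penalty. When the aim is a small loss, the usual choice is cross-validation, whose relation to AIC and whose efficiency in regression are classical (Stone, 1977; Li, 1987). Leave-one-out cross-validation (LOOCV) needs one fit for each observation. Following Xiang and Wahba (1996), Lian (2011) derived a generalized approximate cross-validation (GACV) score that needs only one fit. The derivation linearizes the estimator, ignores the derivatives belonging to zero entries, drops the curvature of the penalty, and uses $\hO\otimes\hO$ as the inverse Hessian, where $\hO$ is the estimate. In his simulations GACV almost always had a smaller loss than LOOCV. He also conjectured that it is inconsistent for the graph.

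The zero entries can be ignored in more than one way. Vuja\v{c}i\'c et al.\ (2015) took GACV to be the formula with no masking. They proposed to mask the zero entries on both sides of the Kronecker product, and found in simulations that the resulting Kullback--Leibler cross-validation (KLCV) nearly attains the smallest loss on the path. The approximate cross-validation (ACV) of Lyu et al.\ (2026) uses the same doubly masked update, and their paper is the closest theoretical work. For the Lasso in fixed dimension, they proved that the probability of recovering an incomplete graph stays below one, which confirms the conjecture for this version. They also proved that the selected and the loss-minimizing tuning parameters differ by $o_P(1)$. Since both are $O_P(n^{-1/2})$ in a sample of size $n$, this does not determine the ratio of the losses. The general theory of approximate leave-one-out (Rad and Maleki, 2020; Stephenson and Broderick, 2020) does not determine it either. That theory inverts the Hessian of the problem actually fitted, whereas the masked Kronecker product restricts the inverse of the full Hessian.

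In this paper we bound the ratio from both sides, for Gaussian data in the limit $n\to\infty$ followed by $p\to\infty$. For the Lasso, the worst-case cost of the doubly masked score has exact order $\kappa^2$ for condition numbers $\kappa\le p^{1/3}$, and it can reach order $p/\log p$ when $\kappa$ is larger. Exact LOOCV is efficient in the same examples, so the approximation alone causes the failure. We also show that the doubly masked score selects the complete graph on the tridiagonal example of Lian (2011), in every fixed dimension $p\ge3$. Section 2 defines the scores, Section 3 states the results, and Section 4 contains some remarks. The proofs are in the appendixes.

\section{PENALIZED ESTIMATION AND THE GACV SCORES}
Let $\mathbf{x}_1,\ldots,\mathbf{x}_n$ be independent $N_p(\mathbf{0},\Sig_0)$ vectors with $n>p\ge3$. Let $\Om_0=\Sig_0^{-1}$, and let $\kappa$ be the ratio of its largest to its smallest eigenvalue. Put $\bX_i=\mathbf{x}_i\mathbf{x}_i^T$, $\bS=\sum_i\bX_i/n$, $\bY_i=\bX_i-\bS$ and
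\[
\ell(\bS,\Om)=\Tr(\bS\Om)-\log|\Om| .
\]
For $\lambda\ge0$, the estimator $\hO=\hO(\lambda)$ is a global minimizer of $\ell(\bS,\Om)+\sum_{i,j}p_\lambda(|\omega_{ij}|)$ over positive definite matrices. As in Lian (2011), the sum includes the diagonal. The Lasso has $p_\lambda(x)=\lambda x$. The SCAD penalty has $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a=3.7$.

A model is a subset of $\cF=\{(i,j):i\le j\}$, and $N=|\cF|=p(p+1)/2$. The supports of $\hO(\lambda)$ and $\Om_0$ are denoted by $\cS_\lambda$ and $\cS_T$. The mask $P_\cA$ sets to zero the entries of a symmetric matrix that are outside the model $\cA$, and we abbreviate $P_{\cS_\lambda}$ to $P$.

Let $\hO^{(-i)}$ be the estimator computed from $\bS^{(-i)}=\bS-\bY_i/(n-1)$. The LOOCV score is $CV(\lambda)=n^{-1}\sum_i\ell(\bX_i,\hO^{(-i)})$. The GACV score replaces $\hO^{(-i)}-\hO$ by $\hO\bY_i\hO/(n-1)$ and linearizes $\ell(\bX_i,\cdot)$ at $\hO$. Using $\sum_i\bY_i=0$, the versions with no mask, one mask and two masks are
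\begin{align*}
GACV_0(\lambda)&=\ell(\bS,\hO)+\frac1{n(n-1)}\sum_i\Tr\{\bY_i\hO\bY_i\hO\},\\
GACV_1(\lambda)&=\ell(\bS,\hO)+\frac1{n(n-1)}\sum_i\Tr\{(P\bY_i)\hO\bY_i\hO\},\\
GACV_2(\lambda)&=\ell(\bS,\hO)+\frac1{n(n-1)}\sum_i\Tr\{(P\bY_i)\hO(P\bY_i)\hO\}.
\end{align*}
The last is twice the KLCV score given by (6) and (9) in the arXiv version of Vuja\v{c}i\'c et al.\ (2015). The score of Lyu et al.\ (2026) omits the linearization of $\ell$:
\[
ACV(\lambda)=\frac1n\sum_i\ell\Big(\bX_i,\ \hO+\frac{P\{\hO(P\bY_i)\hO\}}{n-1}\Big),
\]
where $\ell=\infty$ at matrices that are not positive definite.

For each score, $\hat\lambda$ is any measurable choice whose score is within $n^{-2}$ of the infimum over $\lambda\ge0$. We assess it by the entropy loss and the relative loss,
\[
\Loss(\Om)=\Tr(\Sig_0\Om)-\log|\Sig_0\Om|-p,\qquad
RL=\frac{\Loss(\hO(\hat\lambda))}{\inf_{\lambda\ge0}\Loss(\hO(\lambda))}\ge1 .
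\]

Give the symmetric matrices the inner product $\langle\mathbf{U},\bV\rangle=\Tr(\mathbf{U}\bV)/2$, with norm $\|\cdot\|$. The covariance operator of $\bX_i$ is then $\Gamma:\bV\mapsto\Sig_0\bV\Sig_0$. Appendix A shows that for large $n$ the score $GACV_r$ behaves like $\ell(\bS,\hO)+2\tau_r(\cS_\lambda)/n$, where
\[
\tau_0(\cA)=N,\qquad \tau_1(\cA)=|\cA|,\qquad \tau_2(\cA)=\Tr(P_\cA\Gamma^{-1}P_\cA\Gamma).
\]
Two properties of $\tau_2$ will be used. First,
\begin{equation}\label{kant}
|\cA|\le\tau_2(\cA)\le K|\cA|,\qquad K=(\kappa+\kappa^{-1})^2/4 .
\end{equation}
Indeed, $\tau_2(\cA)=\sum\langle\bV,\Gamma\bV\rangle\langle\bV,\Gamma^{-1}\bV\rangle$, where the sum is over an orthonormal eigenbasis of $P_\cA\Gamma P_\cA$ in the range of $P_\cA$. As $\Gamma$ has condition number $\kappa^2$, each term lies in $[1,K]$ by the Cauchy--Schwarz and Kantorovich inequalities. Second, for $\cB=\cF\setminus\cA$, substituting $P_\cA=I-P_\cB$ gives
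\begin{equation}\label{comp}
\tau_2(\cA)=N-2|\cB|+\tau_2(\cB).
\end{equation}
Thus a model is also charged for the entries it leaves out, and a sparse model can be charged more than the full one.

\section{EXAMPLES AND BOUNDS}
We begin with the first matrix in the simulations of Lian (2011),
\begin{equation}\label{tri}
\omega^0_{ii}=1,\qquad\omega^0_{i,i+1}=\omega^0_{i+1,i}=0.5,\qquad\omega^0_{ij}=0\ \mbox{ for }|i-j|\ge2 .
\end{equation}

\begin{theorem}\label{t1}
Fix $p\ge3$, and let $\{\hO(\lambda)\}$ be any family of positive definite estimators with $\hO(0)=\bS^{-1}$. Suppose that $\Om_0$ is given by \eqref{tri} and that $\hat\lambda$ is selected by $GACV_2$ or $ACV$. Then, as $n\to\infty$,
\[
pr(\cS_{\hat\lambda}=\cF)\to1,\qquad \hO(\hat\lambda)-\bS^{-1}=o_P(n^{-1/2}).
\]
For $GACV_0$ the same conclusions hold for every $\Om_0$.
\end{theorem}

The theorem covers the Lasso, adaptive Lasso and SCAD penalties. The reason for it is that, among all graphs containing the true one, the complete graph has the smallest value of $\tau_2$. Used as a screening step, ACV therefore removes no edge in this example. Moreover $n\Loss(\hO(\hat\lambda))$ is asymptotically $\chi^2_N$, compared with $\chi^2_{2p-1}$ for maximum likelihood on the true graph. For $p=20$ the degrees of freedom are 210 and 39.

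We next consider how large the relative loss can be. Given one matrix $\Om_0$ for each $p$, we say that an event holds \emph{with high probability} if its probability satisfies $\lim_{p\to\infty}\liminf_{n\to\infty}pr(\cdot)=1$.

\begin{theorem}\label{t2}
Consider the Lasso penalty, any sequence of matrices $\Om_0$, and any $\epsilon>0$.
\begin{enumerate}
\item[(a)] For $GACV_2$ and $ACV$, with high probability,
\[
RL\le\min\Big\{(1+\epsilon)\frac{\kappa^2+\kappa^{-2}}2,\ 3p\Big\}.
\]
\item[(b)] If $\log\kappa\le p^{1/3}$, then for $CV$ and $GACV_1$ we have $RL\le1+\epsilon$ with high probability.
\end{enumerate}
\end{theorem}

No sparsity or irrepresentability condition is needed. Part (b) is the benchmark: under its condition, no selector improves on LOOCV by a constant factor. Our main lower bound shows that the first term in (a) has the right order, and that the second is right up to a logarithm.

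\begin{theorem}\label{t3}
Consider the Lasso penalty and any of $GACV_2$, $ACV$ and $GACV_0$. There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every sequence $1\le\kappa_p\le p^{1/3}$ there are matrices $\Om_0$ with $\kappa\le\kappa_p$ such that $RL\ge c\kappa_p^2$ with high probability.
\item[(b)] There are matrices $\Om_0$ with $\kappa\le p$ and with $O(\log^2p)$ edges such that, for every $\epsilon>0$, we have $RL\ge cp/\log p$ and $|\cS_{\hat\lambda}|\ge(1-\epsilon)N$ with high probability.
\end{enumerate}
\end{theorem}

Theorem \ref{t2}(b) applies to both families. Hence lower bounds of the same orders hold for the loss of the approximate score divided by the loss of LOOCV.

For the Lasso, removing one of the two masks repairs the score. The last theorem shows that this repair does not extend to SCAD, whose curvature all the versions ignore.

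\begin{theorem}\label{t4}
Consider the SCAD penalty and $\Om_0=1.6\,\mathbf{I}$. There is an absolute constant $c>0$ such that, for each of $GACV_0$, $GACV_1$, $GACV_2$ and $ACV$, we have $RL\ge cp$ with high probability.
\end{theorem}

The limiting SCAD problem in this example is strictly convex, so the failure is not due to multiple local minima.

\section{CONCLUDING REMARKS}
For Gaussian data and the Lasso, in the limit considered here, the doubly masked Kronecker product costs at most a constant factor when the condition number is bounded. It can cost nearly a factor $p$ when the condition number grows. The singly masked formula needs no more computation and is efficient under the condition of Theorem \ref{t2}(b).

All our results let $n$ tend to infinity first. They do not describe sample sizes such as $n=50$ or $100$ in Lian (2011), and we do not know which masking was used there. The matrices in Theorem \ref{t3}, unlike \eqref{tri}, have some very small nonzero entries, so the sample size needed may be large. We have not found the best constant in front of $\kappa^2$, nor closed the gap between $p/\log p$ and $p$.

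\section*{APPENDIXES}
\subsection*{A. Reduction to a Gaussian problem}
In this appendix $p$ and $\Om_0$ are fixed. By the Skorokhod representation theorem, we may put the samples for different $n$ on one probability space so that, almost surely,
\begin{equation}\label{sk}
\sqrt n(\Sig_0-\bS)\to\bZ\sim N(0,\Gamma),\quad
\frac1n\sum_i\langle\bY_i,\cdot\rangle\bY_i\to\Gamma,\quad
\max_i\|\bY_i\|=o(\sqrt n).
\end{equation}
(Couple these three statistics first, and then draw each sample from its conditional law.) Almost surely, $\Gamma^{-1}\bZ$ and all the matrices $\bS^{-1}$ have no zero entry. We argue on a fixed outcome with these properties.

Put $y=\Gamma^{-1/2}\bZ$, a standard Gaussian vector of dimension $N$. For $\Om=\Om_0+\bV/\sqrt n$ put $f=\Gamma^{1/2}\bV$. Taylor expansion gives, uniformly for bounded $\bV$,
\begin{equation}\label{taylor}
n\{\ell(\bS,\Om)-\ell(\bS,\bS^{-1})\}=\|y-f\|^2+o(1),\qquad n\Loss(\Om)=\|f\|^2+o(1).
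\end{equation}
By convexity, $\bV$ is bounded whenever either left side is bounded.

For a score $C$, define the correction $G_n(\lambda)=n\{C(\lambda)-\ell(\bS,\hO(\lambda))\}$. We write $\tau=\tau_r$ for $GACV_r$, $\tau=\tau_2$ for $ACV$, and $\tau=\tau_1$ for $CV$.

\begin{lemma}\label{l1}
Consider $GACV_0$, $GACV_2$ or $ACV$ with any family as in Theorem \ref{t1}, or $GACV_1$ with the Lasso or SCAD penalty. If $\hO(\lambda_n)\to\Om_0$, then $G_n(\lambda_n)=2\tau(\cS_{\lambda_n})+o(1)$. Moreover, $\sqrt n(\hO(\hat\lambda)-\Om_0)$ is bounded.
\end{lemma}

\noindent\textit{Proof.} For $GACV_r$ the first claim follows from \eqref{sk}, since there are finitely many masks and $\Tr(P_\cA\Gamma^{-1}\Gamma)=|\cA|$. The corrections of $ACV$ and $GACV_2$ differ by a Taylor remainder of order $\sum_i\|\bY_i\|^2/n^2=o(1)$.

Next, $G_n$ is bounded below uniformly in $\lambda$ and large $n$. It is nonnegative for $GACV_0$ and $GACV_2$, and $ACV\ge GACV_2$ by convexity. For $GACV_1$, multiplying $\hO$ by a scalar less than one does not increase the penalty, so it cannot decrease $\ell$. Hence $\Tr(\bS\hO)\le p$, and $\hO$ and $G_n$ are uniformly bounded. Since $G_n(0)\to2N$, comparing $\hat\lambda$ with $0$ bounds the first left side in \eqref{taylor} at $\hO(\hat\lambda)$. \hfill$\square$

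\medskip
\textit{The limiting Lasso problem}: Let $\cJ$ be the set of symmetric matrices whose entries equal $\mbox{sign}(\omega^0_{ij})$ on $\cS_T$ and lie in $[-1,1]$ elsewhere. Let $h(\bV)=\max_{\bJ\in\cJ}\langle\bJ,\bV\rangle$. As in Knight and Fu (2000) and Yuan and Lin (2007), define for $t\ge0$
\begin{equation}\label{lim}
\bV(t)=\arg\min_{\bV}\big\{\langle\bV,\Gamma\bV\rangle-2\langle\bZ,\bV\rangle+2t\,h(\bV)\big\},\qquad f_t=\Gamma^{1/2}\bV(t).
\end{equation}
The optimality condition is $\bZ-\Gamma\bV(t)=t\bJ(t)$, where $\bJ(t)\in\cJ$ is a subgradient of $h$ at $\bV(t)$. Equivalently, $y-f_t$ is the projection of $y$ on $t\cK$, where $\cK=\Gamma^{-1/2}\cJ$. Thus $\|f_t\|=\mbox{dist}(y,t\cK)$, a description familiar from Amelunxen et al.\ (2014) and Oymak and Hassibi (2016). Set $L_*=\min_{t\ge0}\|f_t\|^2$ and
\[
\cA(t)=\cS_T\cup\{e:V_e(t)\ne0\},\qquad
\bar\cA(t)=\{e:|(\bZ-\Gamma\bV(t))_e|=t\}\supseteq\cA(t).
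\]
Let $\tau^-(t)$ and $\tau^+(t)$ be the minimum and the maximum of $\tau(\cA)$ over $\cA(t)\subseteq\cA\subseteq\bar\cA(t)$.

\begin{lemma}\label{l2}
For the Lasso, $n\inf_\lambda\Loss(\hO(\lambda))\to L_*$. For each of the five scores, $\sqrt n\hat\lambda$ is bounded. Along any subsequence on which $\sqrt n\hat\lambda\to\hat t$, we have $n\Loss(\hO(\hat\lambda))\to\|f_{\hat t}\|^2$, eventually $\cS_{\hat\lambda}\supseteq\cA(\hat t)$, and
\begin{equation}\label{star}
\|y-f_{\hat t}\|^2+2\tau^-(\hat t)\le\|y-f_t\|^2+2\tau^+(t)\qquad\mbox{for all }t\ge0 .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Write $\bW=\hO^{-1}$. The optimality condition for the Lasso is $\bW-\bS=\lambda\hat\bJ$, where the entries of $\hat\bJ$ lie in $[-1,1]$ and equal the signs of $\hO$ on its support.

Suppose $\sqrt n\lambda_n\to t$. The rescaled objectives are convex and converge to the one in \eqref{lim}, so $\sqrt n(\hO(\lambda_n)-\Om_0)\to\bV(t)$. Hence $\sqrt n(\bW-\bS)\to\bZ-\Gamma\bV(t)$. It follows that eventually
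\begin{equation}\label{sand}
\cA(t)\subseteq\cS_{\lambda_n}\subseteq\bar\cA(t),
\end{equation}
and that the signs on $\cA(t)$ are those of the limit. Also $\lambda=W_{11}-S_{11}$, so $\sqrt n\lambda$ is bounded whenever $\sqrt n(\hO(\lambda)-\Om_0)$ is. With \eqref{taylor} and Lemma \ref{l1}, these facts prove all the claims except those for $CV$.

For $CV$ it suffices to show that $G_n$ is uniformly bounded below, and that the limit points of $G_n(\lambda_n)$ lie in $[2|\cA(t)|,2|\bar\cA(t)|]$ when $\sqrt n\lambda_n\to t$. Put $\mathbf{d}_i=(n-1)(\hO^{(-i)}-\hO)$ and $\mathbf{E}_i=(n-1)\lambda(\hat\bJ^{(-i)}-\hat\bJ)$. Subtracting the two optimality conditions, and using the monotonicity of subgradients, gives
\begin{equation}\label{loo}
\bW^{(-i)}\mathbf{d}_i\bW=\bY_i-\mathbf{E}_i,\qquad\langle\mathbf{E}_i,\mathbf{d}_i\rangle\ge0 .
\end{equation}
For large $n$, the eigenvalues of $\bS$ and of all $\bS^{(-i)}$ exceed some $\mu>0$. The identity $\Tr(\bS\hO)+\lambda\sum_{i,j}|\hat\omega_{ij}|=p$ bounds the eigenvalues of $\hO$, and likewise of $\hO^{(-i)}$, by $\nu=p/(\mu+\lambda)$. By \eqref{loo}, $\langle\bY_i,\mathbf{d}_i\rangle\ge\|\mathbf{d}_i\|^2/\nu^2$, so $\|\mathbf{d}_i\|\le\nu^2\|\bY_i\|$. Convexity of $\ell$ now yields
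\begin{equation}\label{loo2}
G_n(\lambda)\ge\frac2{n-1}\sum_i\langle\bY_i-\lambda\hat\bJ,\mathbf{d}_i\rangle\ge-\frac{2p\lambda\nu^2}{n-1}\sum_i\|\bY_i\| .
\end{equation}
This is uniformly bounded below because $\lambda\nu^2\le p^2/\mu$.

Now let $\sqrt n\lambda_n\to t$. The first inequality in \eqref{loo2} is then an equality up to $o(1)$, so $G_n(\lambda_n)=2n^{-1}\sum_i\langle\bY_i,\mathbf{d}_i\rangle+o(1)$. By the last part of \eqref{sk}, the argument for \eqref{sand} applies to all the leave-one-out fits, uniformly in $i$. Hence $\mathbf{d}_i$ vanishes outside $\bar\cA(t)$ and $\mathbf{E}_i$ vanishes on $\cA(t)$.

Let $\Pi_\cA$ be the orthogonal projector on the range of $\Gamma^{1/2}P_\cA$. Put $v_i=\Gamma^{-1/2}\bY_i$ and $g_i=\Gamma^{1/2}\mathbf{d}_i$. The left side of the equation in \eqref{loo} is $\Gamma\mathbf{d}_i+o(\|\mathbf{d}_i\|)$, so uniformly in $i$,
\[
(1-o(1))\|g_i\|^2\le\langle v_i,g_i\rangle\le\|\Pi_{\bar\cA(t)}v_i\|\,\|g_i\|,\qquad
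\Pi_{\cA(t)}g_i=\Pi_{\cA(t)}v_i+o(\|v_i\|).
\]
Thus $\langle\bY_i,\mathbf{d}_i\rangle=\langle v_i,g_i\rangle$ lies between $\|\Pi_{\cA(t)}v_i\|^2$ and $\|\Pi_{\bar\cA(t)}v_i\|^2$, up to $o(\|v_i\|^2)$. By \eqref{sk}, the averages of these bounds tend to $|\cA(t)|$ and $|\bar\cA(t)|$. \hfill$\square$

\medskip
Taking $t=0$ in \eqref{star} gives the first of the inequalities
\begin{equation}\label{zero}
\|y-f_{\hat t}\|^2+2\tau^-(\hat t)\le2N,\qquad \hat t\le p\,\sigma_{\max},
\end{equation}
where $\sigma_{\max}$ is the largest eigenvalue of $\Sig_0$. The second follows from the first, because $\bJ(t)$ has unit diagonal and so $\|y-f_t\|\ge t\sqrt{p/2}/\sigma_{\max}$.

By Lemma \ref{l2} and Fatou's lemma, Theorems \ref{t2} and \ref{t3} reduce to statements about $y$. It suffices to prove strict bounds on $\|f_{\hat t}\|^2/L_*$ and $|\cA(\hat t)|$ for every $\hat t$ satisfying \eqref{star}, on an event whose probability tends to one as $p\to\infty$.

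\subsection*{B. Proof of Theorem \ref{t1}}
\begin{lemma}\label{l3}
For the matrix \eqref{tri} with $p\ge3$, $\tau_2(\cA)>N$ whenever $\cS_T\subseteq\cA\subsetneq\cF$.
\end{lemma}

\noindent\textit{Proof.} By \eqref{comp}, we must show that $\tau_2(\cB)>2|\cB|$ for every nonempty $\cB\subseteq\{(i,j):j\ge i+2\}$. Rescaling $\Om_0$ and changing the signs of variables leave $\tau_2$ unchanged. We may therefore take $\Om_0=\bD^T\bD$, where $(\bD x)_i=x_{i+1}-x_i$ for $0\le i\le p$, with $x_0=x_{p+1}=0$. With $q=p+1$, the entries of $\Sig_0$ are then $\sigma_{ij}=i(q-j)/q$ for $i\le j$.

\textit{Reduction to a quadratic form}: Let $\bM$ be the upper triangular indicator matrix of $\cB$, extended by zero outside $\{1,\ldots,p\}^2$, and let $\circ$ denote the entrywise product. The matrix $\bD(\bM\circ\bZ)\bD^T$ is strictly upper triangular. In terms of the Frobenius norm,
\[
\tau_2(\cB)=\tfrac12E\|\bD(P_\cB\bZ)\bD^T\|_F^2=E\|\bD(\bM\circ\bZ)\bD^T\|_F^2 .
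\]
Expand this using $E\,Z_{ab}Z_{cd}=\sigma_{ac}\sigma_{bd}+\sigma_{ad}\sigma_{cb}$. The first products contribute $\Tr(\bM^T\bR\bM\bR)$, where $\bR=\Om_0\circ\Sig_0$. The $(i,j)$ entry of $\bD(\bM\circ\bZ)\bD^T$, for $i<j$, involves only rows $a,c\in\{i,i+1\}$ and columns $b,d\in\{j,j+1\}$. For these indices $\sigma_{ad}\sigma_{cb}=\sigma_{ab}\sigma_{cd}$, so the second products contribute a square. Hence $\tau_2(\cB)\ge\Tr(\bM^T\bR\bM\bR)$.

The matrix $\bR$ is tridiagonal with unit row sums, and $R_{i,i+1}=-w_i$, where $w_i=i(p-i)/q$. Note that $w_0=w_p=0$. Thus $x^T\bR x=\sum_ix_i^2+\sum_iw_i(x_{i+1}-x_i)^2$, and
\begin{equation}\label{QQ}
\tau_2(\cB)\ge|\cB|+Q_1+Q_2+Q_3,
\end{equation}
where
\begin{gather*}
Q_1=\sum_{i,j}w_i(M_{ij}-M_{i+1,j})^2,\qquad Q_2=\sum_{i,j}w_j(M_{i,j+1}-M_{ij})^2,\\
Q_3=\sum_{i,j}w_iw_jc_{ij}^2,\qquad c_{ij}=M_{i,j+1}-M_{ij}-M_{i+1,j+1}+M_{i+1,j},
\end{gather*}
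and the indices run from $0$ to $p$.

\textit{Bounding the size of $\cB$}: Put $\alpha_i=w_i-w_{i-1}=1-2i/q$ and $\beta_j=-\alpha_j$. Then
\[
1=\alpha_i+\beta_j+\gamma_{ij},\qquad \gamma_{ij}=(1-\alpha_i)(1-\beta_j)-\alpha_i\beta_j .
\]
We sum this identity over $\cB$. Summation by parts, and the inequality $|x|\le x^2$ for integers, give
\begin{align*}
\sum M_{ij}\alpha_i&=\sum w_i(M_{ij}-M_{i+1,j})\le Q_1,\\
\sum M_{ij}\beta_j&=\sum w_j(M_{i,j+1}-M_{ij})\le Q_2 .
\end{align*}
Since $M_{ab}=\sum_{i\ge a,\,j<b}c_{ij}$, we also have $\sum M_{ab}\gamma_{ab}=\sum c_{ij}\psi_{ij}$, with
\[
\psi_{ij}=\sum_{a=1}^i\sum_{b=j+1}^p\gamma_{ab}=\frac{i(i+1)(p-j)(q-j)}{q^2}-w_iw_j .
\]
Now $c_{ij}=0$ unless $i<j$, and $\psi_{ij}=0$ if $i=0$ or $j=p$. For $1\le i<j\le p-1$ we have $i+1\le j$ and $q-j\le p-i$, so the fraction lies in $(0,w_iw_j]$. Hence $|\psi_{ij}|<w_iw_j$ for these indices. At least one of them has $c_{ij}\ne0$, by the formula for $M_{ab}$ and because $\cB$ is nonempty. Therefore $\sum c_{ij}\psi_{ij}<Q_3$. Altogether $|\cB|<Q_1+Q_2+Q_3$, and \eqref{QQ} proves the lemma. \hfill$\square$

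\medskip
To prove the theorem, apply Lemma \ref{l1}. Eventually $\cS_{\hat\lambda}\supseteq\cS_T$, and comparison with $\lambda=0$ gives
\[
n\{\ell(\bS,\hO(\hat\lambda))-\ell(\bS,\bS^{-1})\}+2\tau(\cS_{\hat\lambda})\le2N+o(1).
\]
Here $\tau(\cS_{\hat\lambda})\ge N$, by Lemma \ref{l3} for $\tau_2$ and by definition for $\tau_0$. So the first term, which is nonnegative, tends to zero. By \eqref{taylor}, both $\sqrt n(\hO(\hat\lambda)-\Om_0)$ and $\sqrt n(\bS^{-1}-\Om_0)$ converge to $\Gamma^{-1}\bZ$. This matrix has no zero entry, and the two conclusions follow. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{t2}}
We work in the problem \eqref{lim}, and all limits are now as $p\to\infty$. Rescaling $\Sig_0$ only rescales $t$, so assume that its eigenvalues lie in $[1,\kappa]$.

\textit{The best tuning parameter}: Let $t_*$ attain $L_*$. Then $y-f_{t_*}$ is the projection of $y$ on the polyhedral cone generated by $\cK$. It is orthogonal to $f_{t_*}$, so
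\begin{equation}\label{pyth}
\|y-f_{t_*}\|^2=\|y\|^2-L_* .
\end{equation}
We use a standard fact about a standard Gaussian vector in $\mathbb{R}^N$ and a polyhedral cone (Shapiro, 1985; Amelunxen et al., 2014). Given that the projection lies in the relative interior of a specified face of dimension $d$, the squared distance to the cone is $\chi^2_{N-d}$. Here $N-d=|\bar\cA(t_*)|-1$ if $t_*>0$, and $N-d=N=|\bar\cA(0)|$ if $t_*=0$. Since $|\bar\cA(t_*)|\ge p$, Chebyshev's inequality gives, uniformly in $\Om_0$,
\begin{equation}\label{chibar}
L_*=(1+o_P(1))|\bar\cA(t_*)|\ge(1-o_P(1))p .
\end{equation}
By \eqref{zero}, $\|f_{\hat t}\|\le\|y\|+\sqrt{2N}$. As $\|y\|^2/N\to1$ in probability and $(1+\sqrt2)^2/2<3$, the bound $3p$ follows. For large $p$ this proves (a) when $\log\kappa>p^{1/3}$. From now on assume $\log\kappa\le p^{1/3}$.

\begin{lemma}\label{l4}
With probability tending to one, for all $t\in[0,\kappa p]$,
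\[
\langle y,f_t\rangle-|\cA(t)|\le\frac{11\log p}{\sqrt p}\|f_t\|^2+10\sqrt p\log(\kappa p)+4 .
\]
\end{lemma}

\noindent\textit{Proof.} Let $u=p^{-1/2}\le1/2$ and $\delta=(\kappa p)^{-8}$. Consider the grid of positive multiples of $\delta$ up to $\kappa p+\delta$, which has at most $2\kappa p/\delta$ points.

\textit{A bound on the grid}: We use an exponential form of the degrees of freedom identity for the Lasso (Zou et al., 2007). Fix $s>0$. The map $y\mapsto y-uf_s$ is $(1-u)$ times the identity plus $u$ times the projection on the polytope $s\cK$. It is injective and piecewise affine. The face whose relative interior contains the projection has codimension $|\bar\cA(s)|$, so the Jacobian determinant is $(1-u)^{|\bar\cA(s)|}$ almost everywhere. A change of variables in the Gaussian integral gives
\[
E\Big[(1-u)^{|\bar\cA(s)|}\exp\{u\langle y,f_s\rangle-u^2\|f_s\|^2/2\}\Big]\le1 .
\]
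Apply Markov's inequality and $-\log(1-u)\le u+u^2$. With probability at least $1-2/p$, every grid point satisfies
\begin{equation}\label{grid}
\langle y,f_s\rangle\le(1+u)|\bar\cA(s)|+u\|f_s\|^2/2+10u^{-1}\log(\kappa p).
\end{equation}

\textit{Passing between grid points}: The optimality condition and the monotonicity of subgradients give $\|f_t-f_s\|^2\le|t-s|\,\|\bJ(s)\|\,\|\bV(t)-\bV(s)\|$. Hence
\begin{equation}\label{lip}
\|\bV(t)-\bV(s)\|\le\|f_t-f_s\|\le p|t-s| .
\end{equation}
Call an entry $e\notin\cS_T$ \emph{critical} at $s$ if $e\in\bar\cA(s)$ and $|V_e(s)|\le p\delta$. If $|t-s|\le\delta$, every entry of $\bar\cA(s)\setminus\cA(t)$ is critical at $s$.

Fix distinct $e,e'\notin\cS_T$. Let $\bV^0$ solve \eqref{lim} at $s$ under the constraint $V_e=V_{e'}=0$. It does not depend on $(Z_e,Z_{e'})$. Let $\mathbf{H}=P_{\{e,e'\}}\bV(s)$. Then $\bV(s)-\mathbf{H}$ solves the constrained problem with $y$ replaced by $y-\Gamma^{1/2}\mathbf{H}$. The residual in that problem is again a projection on a convex set, and is therefore 1-Lipschitz in $y$. Thus $\|\Gamma^{1/2}(\bV(s)-\bV^0)\|\le\|\Gamma^{1/2}\mathbf{H}\|$, and so $\|\Gamma(\bV(s)-\bV^0)\|\le\kappa^2\|\mathbf{H}\|$.

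If both entries are critical, it follows that $Z_e$ is within $\sqrt2\kappa^2p\delta$ of one of the points $(\Gamma\bV^0)_e\pm s$, and similarly for $Z_{e'}$. Given the other entries, $(Z_e,Z_{e'})$ has density at most $1/(2\pi)$, because the eigenvalues of $\Gamma$ are at least one. The probability that both are critical is therefore at most $6\kappa^4p^2\delta^2$. The sum over all pairs and grid points is at most $12\kappa^5p^7\delta\le12/p$. Outside this event, $|\bar\cA(s)|\le|\cA(t)|+1$ for every grid point $s$ and every $t$ with $|t-s|\le\delta$.

Since $\|y\|\le p$ with probability tending to one, \eqref{grid} and \eqref{lip} now give, for all $t\in[0,\kappa p]$,
\begin{equation}\label{all}
\langle y,f_t\rangle\le(1+u)|\cA(t)|+u\|f_t\|^2+10u^{-1}\log(\kappa p)+4 .
\end{equation}

\textit{Removing the term $u|\cA(t)|$}: There are at most $p^{2j}$ models of size $j$, and $pr(\chi^2_j>10j\log p)\le2^{j/2}p^{-5j/2}$. So with probability tending to one, $\|\Pi_\cA y\|^2\le10|\cA|\log p$ for all $\cA$. If $|\cA(t)|\ge10\|f_t\|^2\log p$, then
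\[
\langle y,f_t\rangle\le\|\Pi_{\cA(t)}y\|\,\|f_t\|\le|\cA(t)|,
\]
and the claim holds. Otherwise it follows from \eqref{all}. \hfill$\square$

\medskip
\textit{Bounding the selected loss}: By \eqref{zero}, Lemma \ref{l4} applies at $\hat t$, and its last two terms are $o(p)$. Using Lemma \ref{l4}, then \eqref{kant}, then \eqref{star} at $t_*$ together with \eqref{pyth}, we obtain
\begin{align*}
(1-o(1))\|f_{\hat t}\|^2-o(p)&\le\|f_{\hat t}\|^2-2\langle y,f_{\hat t}\rangle+2|\cA(\hat t)|\\
&\le\|y-f_{\hat t}\|^2-\|y\|^2+2\tau^-(\hat t)\\
&\le-L_*+2K|\bar\cA(t_*)| .
\end{align*}
By \eqref{chibar}, $\|f_{\hat t}\|^2/L_*\le(1+o_P(1))(2K-1)$. This proves (a), since $2K-1=(\kappa^2+\kappa^{-2})/2$. For $\tau=\tau_1$ the same chain holds with $K$ replaced by $1$, which proves (b). \hfill$\square$

\subsection*{D. Proof of Theorem \ref{t3}}
\textit{The construction}: Choose an integer $m$ and numbers $k,b$, depending on $p$, such that for large $p$
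\begin{equation}\label{par}
1\le b\le k,\qquad mk\ge14p,\qquad 2m\le p/2,\qquad m\to\infty .
\end{equation}
Define
\[
\bB=\frac{k+1}2\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\quad \rho=\frac{k-1}{k+1},\qquad
\Sig_*=\mbox{diag}(\underbrace{\bB,\ldots,\bB}_{m},\,b\,\mathbf{I}_{p-2m}).
\]
The eigenvalues of $\bB$ are $k$ and $1$, with eigenvectors $(1,1)$ and $(1,-1)$. We call the first $2m$ variables paired and the others single. Let $\Om_0=\Sig_*^{-1}+\eta\mathbf{F}$ with a small $\eta>0$. Here $\mathbf{F}$ equals $\bigl(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\bigr)$ in each block joining two different pairs, and is zero elsewhere. We call the zero entry of such a block a \emph{hole}. For small $\eta$, both $\kappa$ and $\sigma_{\max}$ are at most $2k$.

The sets $\cS_T$ and $\cJ$ do not depend on $\eta>0$. We first study \eqref{lim} with these sets, but with $\Gamma$ computed from $\Sig_*$. The problem then splits into independent problems, one for each block of entries. The quantities $\tau_2$ and $\|f_t\|^2$ are sums of nonnegative terms over the blocks.

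\textit{The charge for $t\ge1$}: In a block joining two pairs, $\Gamma$ acts as $\bB\otimes\bB$. Using indices within the block, put
\[
\xi=Z_{22}-\rho Z_{12}-\rho Z_{21}+\rho^2Z_{11} .
\]
This variable is proportional to $(\Gamma^{-1}\bZ)_{22}$ and has standard deviation $2k/(k+1)\le2$. Solve the block problem with $V_{22}=0$ imposed. The residual $\bZ-\Gamma\bV$ equals $t$ at the three other entries. Since the combination defining $\xi$ vanishes on $\Gamma\bV$, the residual at the hole is $\xi+t(2\rho-\rho^2)$.

We have $0\le2\rho-\rho^2<1$. So if $-1<\xi<0$, this residual lies strictly between $-t$ and $t$ for every $t\ge1$. The constrained solution is then the solution, and the hole is outside $\bar\cA(t)$. The event $-1<\xi<0$ has probability at least $0.19$, independently for the $m(m-1)/2$ holes. Thus, with probability tending to one,
\begin{equation}\label{e1}
\mbox{at least $m^2/12$ holes stay outside $\bar\cA(t)$ for all $t\in[1,2kp]$.}
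\end{equation}
By \eqref{comp} applied within the block, a block containing exactly its three true entries contributes $2+\{B_{22}(\bB^{-1})_{22}\}^2\ge k^2/16$ to $\tau_2$. Hence every $\cA\supseteq\cS_T$ that omits at least $m^2/12$ holes has $\tau_2(\cA)\ge m^2k^2/192>p^2$, and in particular
\begin{equation}\label{e2}
\tau_2(\cA)>N .
\end{equation}

\textit{The loss for $t\le1$}: At an entry $e$ joining two single variables, $|(f_t)_e|=(|y_e|-t/b)_+$. For large $p$ there are at least $p^2/9$ such entries. By the law of large numbers there is an absolute constant $c_1>0$ such that, with probability tending to one, for all $t\in[0,1]$,
\begin{equation}\label{e3}
\|f_t\|^2>c_1p^2,\quad\mbox{and $\cA(t)$ contains all such $e$ with $|y_e|>1/b$.}
\end{equation}

\textit{The smallest loss}: The contributions to $E\|f_t\|^2=E\,\mbox{dist}^2(y,t\cK)$ are bounded as follows.
\begin{center}
\begin{tabular}{lcc}
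Block & Number, at most & Contribution, at most\\ \hline
within a pair & $m$ & $3+2t^2$\\
two different pairs & $m^2$ & $4+4t^2/k^2$\\
diagonal entry of a single & $p$ & $1+t^2/(2b^2)$\\
two different singles & $p^2$ & $\exp\{-t^2/(2b^2)\}$\\
a pair and a single & $mp$ & $\min[2,\,4\exp\{-t^2/(4kb)\}]$
\end{tabular}
\end{center}
The first three lines are $E\|y-t\Gamma^{-1/2}\bJ\|^2$ within the block. In the second we take all four entries of $\bJ$ equal to one, which gives an eigenvector of $\bB\otimes\bB$ with eigenvalue $k^2$. The fourth line bounds $E(|y_e|-t/b)_+^2$. In the last type of block, $\|f_t\|^2\le\|y\|^2\sim\chi^2_2$, and $f_t=0$ unless one of the two entries of $\bZ$ exceeds $t$ in absolute value. That event has probability at most $2\exp\{-t^2/(2kb)\}$, and the Cauchy--Schwarz inequality gives the stated bound.

For (a), if $\kappa_p<120$ we take $\Om_0=\mathbf{I}$ and use $RL\ge1$. Otherwise take $k=\kappa_p/2$, $m=\lceil14p/k\rceil$ and $b=\sqrt k$, which satisfy \eqref{par}. At $t=k$ the table gives
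\[
E\|f_t\|^2=O\big(pk+p^2/k^2+p^2e^{-\sqrt k/4}\big)=O(p^2/k^2),
\]
because $k^3\le p$.

For (b), take $k=p/2$, $m=\lceil\log p\rceil$ and $b=\log p$, which also satisfy \eqref{par}. The true graph has $O(m^2)$ edges. At $t=2b\sqrt{\log p}$ the table gives $E\|f_t\|^2=O(p\log p)$.

The distance $\|f_t\|$ is a 1-Lipschitz function of $y$, so its variance is at most one. Hence, for an absolute constant $C$ and with probability tending to one,
\begin{equation}\label{e4}
L_*<Cp^2/k^2\ \mbox{ in case (a)},\qquad L_*<Cp\log p\ \mbox{ in case (b)}.
\end{equation}

\textit{Restoring the perturbation}: For fixed $p$ and $y$, the solution $\bV(t)$ is jointly continuous in $(t,\Gamma)$, and each $\tau_2(\cA)$ is continuous in $\Gamma$. The statements \eqref{e1}--\eqref{e4} come from finitely many strict inequalities over compact sets of $t$. They therefore persist for all sufficiently small $\eta$. For each $p$ we can choose a nonrandom $\eta>0$ for which \eqref{e2} holds and the probability of the other three statements falls by at most $1/p$.

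On their intersection, \eqref{e1} and \eqref{e2} give $\tau^-(t)>N$ on $[1,2kp]$ when $\tau=\tau_2$. By \eqref{zero}, $\hat t<1$. When $\tau=\tau_0$, \eqref{zero} gives $\hat t=0$. The bounds on $RL$ now follow from \eqref{e3} and \eqref{e4}. In case (b) we have $b\to\infty$ and $m=o(p)$, so \eqref{e3} also gives $|\cA(\hat t)|\ge(1-o_P(1))N$. \hfill$\square$

\subsection*{E. Proof of Theorem \ref{t4}}
Here $\Gamma=\sigma^4I$ with $\sigma^2=0.625$, so $\tau_2(\cA)=\tau_1(\cA)=|\cA|$. We use the coupling \eqref{sk}.

\textit{The estimator at a fixed threshold}: Fix $p$ and $s>0$, and let $t=\sigma^2s$ and $\lambda=t/\sqrt n$. The SCAD penalty is uniformly $O(\lambda^2)=O(1/n)$, so $\sqrt n(\hO(\lambda)-\Om_0)$ is bounded by \eqref{taylor}. The rescaled objective converges uniformly on bounded sets. In the limit the diagonal is unpenalized, and each off-diagonal entry minimizes
\[
\sigma^4v^2-2Z_ev+2p_t(|v|).
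\]
This function is strictly convex, since $\sigma^4>1/2.7$. The rescaled estimator therefore converges to the minimizer. In terms of $y_e=Z_e/\sigma^2$ and $f_e=\sigma^2v$, the optimality condition shows that
\[
f_e=0\ \mbox{ if }|y_e|\le s,\qquad |y_e-f_e|\le s,\qquad f_e=y_e\ \mbox{ if }|y_e|\ge3.7\sigma^4s .
\]
If $|y_e|<s$, the entry of $\hO(\lambda)$ is eventually exactly zero. Otherwise, stationarity would require $|\sqrt n(\hO^{-1}-\bS)_e|=t$ infinitely often, while this quantity tends to $|Z_e|<t$.

\textit{The selected loss}: Take $s=1.5$, so that $3.7\sigma^4s<2.17$. An off-diagonal entry contributes to $\|y-f\|^2-\|y\|^2+2|\cS_\lambda|$ at most
\[
(s^2+2-y_e^2)I(|y_e|>s)-s^2I(|y_e|>2.17).
\]
Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The expectation of the last display is
\[
2\{3.25\,\bar\Phi(1.5)-1.5\,\phi(1.5)-2.25\,\bar\Phi(2.17)\}<-0.021,
\]
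since $\bar\Phi(1.5)<0.06681$, $\phi(1.5)>0.12951$ and $\bar\Phi(2.17)>0.0150$. The diagonal contributes at most $2p$. So the total is below $-0.02N$ with probability tending to one as $p\to\infty$.

On this event, Lemma \ref{l1} and \eqref{taylor} show that every limit point $\hat f$ of $\Gamma^{1/2}\sqrt n(\hO(\hat\lambda)-\Om_0)$ satisfies
\[
-2\|y\|\,\|\hat f\|\le\|y-\hat f\|^2-\|y\|^2\le-0.02N
\]
for $GACV_1$, $GACV_2$ and $ACV$. For $GACV_0$ we have $\hat f=y$ by Appendix B. In every case $\|\hat f\|^2\ge(10^{-4}-o_P(1))N$.

\textit{The smallest loss}: Take $s=3\sqrt{\log p}$. With probability tending to one, all off-diagonal entries of $f$ vanish. The limit of $n\Loss(\hO(\lambda))$ is then the squared norm of the diagonal part of $y$, which is $(1+o_P(1))p$. Dividing the two bounds proves the theorem. \hfill$\square$

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
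\item Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014), ``Living on the edge: phase transitions in convex programs with random data,'' \textit{Information and Inference}, 3, 224--294.
\item Fan, J., Feng, Y., and Wu, Y. (2009), ``Network exploration via the adaptive LASSO and SCAD penalties,'' \textit{Annals of Applied Statistics}, 3, 521--541.
\item Fan, J. and Li, R. (2001), ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \textit{Journal of the American Statistical Association}, 96, 1348--1360.
\item Friedman, J., Hastie, T., and Tibshirani, R. (2008), ``Sparse inverse covariance estimation with the graphical lasso,'' \textit{Biostatistics}, 9, 432--441.
\item Gao, X., Pu, D. Q., Wu, Y., and Xu, H. (2012), ``Tuning parameter selection for penalized likelihood estimation of Gaussian graphical model,'' \textit{Statistica Sinica}, 22, 1123--1146.
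\item Knight, K. and Fu, W. (2000), ``Asymptotics for lasso-type estimators,'' \textit{Annals of Statistics}, 28, 1356--1378.
\item Li, K.-C. (1987), ``Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set,'' \textit{Annals of Statistics}, 15, 958--975.
\item Lian, H. (2011), ``Shrinkage tuning parameter selection in precision matrices estimation,'' \textit{Journal of Statistical Planning and Inference}, 141, 2839--2848; arXiv:0909.1123.
\item Lyu, Z., Kolar, M., and Aragam, B. (2026), ``Fast and consistent structure learning in graphical models via approximate cross-validation,'' arXiv:2611.30822.
\item Oymak, S. and Hassibi, B. (2016), ``Sharp MSE bounds for proximal denoising,'' \textit{Foundations of Computational Mathematics}, 16, 965--1029.
\item Rad, K. R. and Maleki, A. (2020), ``A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation,'' \textit{Journal of the Royal Statistical Society, Series B}, 82, 965--996.
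\item Shapiro, A. (1985), ``Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints,'' \textit{Biometrika}, 72, 133--144.
\item Stephenson, W. T. and Broderick, T. (2020), ``Approximate cross-validation in high dimensions with guarantees,'' in \textit{Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics}.
\item Stone, M. (1977), ``An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion,'' \textit{Journal of the Royal Statistical Society, Series B}, 39, 44--47.
\item Vuja\v{c}i\'c, I., Abbruzzo, A., and Wit, E. (2015), ``A computationally fast alternative to cross-validation in penalized Gaussian graphical models,'' \textit{Journal of Statistical Computation and Simulation}, 85, 3628--3640; arXiv:1309.6216.
\item Xiang, D. and Wahba, G. (1996), ``A generalized approximate cross validation for smoothing splines with non-Gaussian data,'' \textit{Statistica Sinica}, 6, 675--692.
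\item Yuan, M. and Lin, Y. (2007), ``Model selection and estimation in the Gaussian graphical model,'' \textit{Biometrika}, 94, 19--35.
\item Zou, H., Hastie, T., and Tibshirani, R. (2007), ``On the `degrees of freedom' of the lasso,'' \textit{Annals of Statistics}, 35, 2173--2192.
\end{list}
\end{document}
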